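\documentclass[a4paper, 12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Counting Self-avoiding Walks with Weight Windows]{Lower Bounds for Counting Self-avoiding Walks Across a Square with Adaptive Weight Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knuth's importance sampling estimator counts the self-avoiding walks that cross a $k \times k$ square, and its weights are highly variable. Winsorization caps them once the walks are complete, while resampling caps them at every step and adds no bias. This paper shows that resampling still has an exponential cost. With Knuth's uniform steps and multinomial resampling after each one, a particle filter with at most $e^{\kappa k^2}$ particles returns a vanishing fraction of the true count, with probability tending to one. The order $k^2$ of the exponent is optimal. The failure persists for the average of $\exp(k^{a})$ independent runs, winsorized at any level. Here $\kappa$ and $a$ are small positive constants. If the initial number of particles tends to infinity, the result for a single run extends to proposals whose step probabilities are bounded below, and to a class of adaptive splitting and pruning rules that keep the weights within a bounded ratio.
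\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Let a \emph{crossing} be a self-avoiding nearest-neighbor path in $\{0, \ldots, k\}^2$ from $(0,0)$ to $(k,k)$. The quantity to be estimated is the number $Z$ of crossings. \citet{knuth} grows a walk by choosing its $j$th step uniformly among $d_j$ available neighbors, and gives it weight
\begin{equation*}
Y = \I_{[\text{the walk reaches } (k,k)]} \prod_j d_j,
\end{equation*}
so that $\E[Y]=Z$. The available neighbors may be all the unvisited ones, or they may exclude some or all of those that lead into a trap. Call any such rule a \emph{uniform proposal}.

These weights are very uneven. \citet{orenstein} replaces the average of independent copies $Y_1, \ldots, Y_n$ by the winsorized average
\begin{equation*}
\overline{Y^M} = \frac{1}{n}\sum_{i=1}^n \min(Y_i, M),
\end{equation*}
with $M$ chosen from the data by the Balancing Principle. For $k=10$ and three uniform proposals this lowers the simulated mean squared error, which suggests that processing the weights can substitute for designing a better proposal.

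How far can this substitution go? Winsorization acts only on complete walks, and it discards the weight above $M$. Both limitations can be removed: impose a threshold after every step, hand the excess weight to copies of the walk, and prune light walks at random. This idea underlies the algorithms of \citet{aldous} and \citet{grassberger}. Its simplest form is the \emph{particle filter}, which starts with $N$ walks of weight $1/N$. In each round, every walk takes a step and its weight is multiplied by its number of available neighbors. Walks reaching $(k,k)$ are set aside and their weights are added to the estimate $\hat Z$. Then $N$ walks are drawn independently from the remaining ones, in proportion to weight, and the remaining total weight is shared equally among them.

The estimate $\hat Z$ is unbiased, and the weights of unfinished walks never differ by more than a factor of three. Under mixing conditions, resampling reduces a relative variance that is exponential in the number of steps to one that is linear \citep{cerou}. In Knuth's problem, however, the number of particles must be exponential in the area of the square. The following is a consequence of Theorems \ref{thm:large} and \ref{thm:small} below.

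\begin{theorem} \label{thm:intro}
There are absolute constants $\kappa, a, c, A, C>0$ with the following property. For every uniform proposal and every $1 \leq N \leq e^{\kappa k^2}$, the particle filter satisfies
\begin{equation} \label{eq:intro}
\E \sqrt{\hat Z/Z} \leq C \min\left\{ N^{-c}, \ \exp\left(-\frac{c k^2}{(\log 2N)^A}\right)\right\}.
\end{equation}
If $Y_1, \ldots, Y_n$ are the outputs of $1 \leq n \leq \exp(k^a)$ independent runs and $M \in [0,\infty]$ is chosen from the data in any way, then $\overline{Y^M}/Z \to 0$ in probability as $k \to \infty$, uniformly over all these choices. On the other hand, if $N \geq e^{Ck^2}$ then $\hat Z/Z \to 1$ in probability.
\end{theorem}

The reason is that a typical crossing packs its steps tightly, so its initial segments form an exponentially small share of the walks of the same length. Loosely packed walks multiply faster. An unbiased procedure with nearly equal weights must either store them all or raise its threshold, and raising the threshold wipes out the walks that account for most of $Z$.

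The closest earlier results concern sampling without resampling. \citet{bassetti} and \citet{bousquet} computed the variance of Knuth's estimator for walks restricted to two and to three directions. For unrestricted walks, \citet{bousquet} gave evidence that the relative variance is exponential in $k^2$, which follows from the case $N=1$ of (\ref{eq:intro}). As \citet{chatterjee} stress, a large variance does not by itself show that an estimator fails, and for this reason (\ref{eq:intro}) bounds a fractional moment.

It is also well understood that resampling can be misled when early weights predict final ones poorly, and the guarantee of \citet{aldous} has an imbalance parameter that accounts for this. Known lower bounds for particle filters include weight collapse in a single high-dimensional update \citep{bengtsson} and worst-case instances for myopic methods \citep{golowich}. Here the instance is fixed and each update is mild. The main difficulty is that the threshold is random and reacts to the particles, so a finite population need not follow the distributions it is meant to approximate.

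Section \ref{sec:theoretical_results} proves the lower bounds for a general class of adaptive thresholds. Section \ref{sec:algorithms} identifies algorithms in this class and deduces Theorem \ref{thm:intro}.

\section{Theoretical Results} \label{sec:theoretical_results}

Unless stated otherwise, a \emph{walk} is a self-avoiding path in the square starting at $(0,0)$. Write $|\omega|$ for the number of steps of $\omega$, and $\omega\eta$ for $\omega$ followed by the steps $\eta$. A walk is \emph{viable} if it is an initial segment of a crossing. For a function $f \geq 0$ on crossings, let $f(\omega)$ be the sum of $f$ over the crossings that begin with $\omega$. The uniform distribution on crossings is $p \equiv 1/Z$, and $p(\eta \mid \omega) = p(\omega\eta)/p(\omega)$.

Fix $R \geq 3$. A \emph{proposal} gives the probability $q(z \mid \omega)$ of each next step $z$, and it may abandon walks that are not viable. It is assumed throughout that $q(z \mid \omega)>0$ whenever $\omega z$ is viable, and that all positive step probabilities are at least $1/R$. The proposal is uniform if the positive probabilities at each $\omega$ are equal.

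A \emph{window scheme} holds, at time $t$, a threshold $M_t>0$ and a finite list of particles. Each particle is a $t$-step walk with a weight in $[M_t/R, M_t]$. The scheme starts with $N_0$ copies of the empty walk, each of weight $1/N_0$, and repeats two operations.
\begin{itemize}
\item[(i)] \emph{Growth.} Each particle $\omega$ independently takes a step $z \sim q(\cdot \mid \omega)$, and its weight is divided by $q(z \mid \omega)$. Abandoned particles leave the list. Particles that reach $(k,k)$ are \emph{finished}: they leave the list and their weights are added to $\hat Z$.
\item[(ii)] \emph{Resampling.} A threshold $M_{t+1} \leq R M_t$ is chosen. Particle $i$, of weight $w_i$, is then replaced by a random number of copies, possibly none, with weights in $[M_{t+1}/R, M_{t+1}]$. Conditionally on the past, the total weights $W_i$ of these copies satisfy
\begin{equation} \label{eq:resampling}
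\E[W_i] = w_i, \qquad \V[W_i] \leq M_{t+1} w_i, \qquad \Cov(W_i, W_j) \leq 0 \quad (i \neq j).
\end{equation}
\end{itemize}
The threshold and the resampling rule may depend on the entire history, including the shapes of the walks. The list is empty from time $T=(k+1)^2$ on.

Let $\F_t$ denote the history up to time $t$. Given a budget $N \geq 1$, let $\Ca_t$ be the event that the list has at most $N$ particles at all times up to $t$, and define the output of the scheme as
\begin{equation*}
Y = \hat Z \cdot \I_{\Ca_T}.
\end{equation*}
The letters $c$ and $C$ denote positive constants that may change from line to line and depend at most on $R$.

For a function $f \geq 0$ on crossings, call $w f(\omega)$ the \emph{mass} of a particle $\omega$ of weight $w$. Let $X_t(f)$ be the total mass of the particles that are in the list at time $t$ or have finished by then. In particular, $X_0(p)=1$ and $X_T(p) = \hat Z/Z$.

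\begin{proposition} \label{prop:martingale}
If $f$ is determined by $\F_s$, then, given $\F_s$, the process $(X_t(f))_{t \geq s}$ is a non-negative martingale, and
\begin{equation*}
\V[X_{t+1}(f) \mid \F_t] \leq 2R M_t X_t(f) \max_{|\omega| = t+1} f(\omega).
\end{equation*}
\end{proposition}

\begin{proof}
Denote the maximum by $\bar f$. After growth, a particle $\omega$ of weight $w$ has expected mass $w\sum_z f(\omega z) = w f(\omega)$. The second moment of its mass is
\begin{equation*}
w^2 \sum_{z : \, \omega z \text{ viable}} \frac{f(\omega z)^2}{q(z \mid \omega)} \leq R M_t \bar f \cdot w f(\omega).
\end{equation*}
By independence, growth contributes at most $R M_t \bar f X_t(f)$ to the variance. By (\ref{eq:resampling}), resampling preserves the expected mass and has conditional variance at most $M_{t+1} \sum_i w_i f(\omega_i)^2 \leq R M_t \bar f \sum_i w_i f(\omega_i)$, where the sums run over the grown particles. The last sum has expectation at most $X_t(f)$.
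\end{proof}

The next two propositions compare the growth rate of typical crossings with that of loosely packed walks. Let $\mathcal{S}_u$ be the set of $u$-step self-avoiding walks from the origin in all of $\mathbb{Z}^2$, and let $\mu = \lim_u |\mathcal{S}_u|^{1/u}$ be the connective constant, which satisfies $\mu > 2$. The following published results are used.

\begin{theorem} \label{thm:known}
\textup{(a) \citep[Theorem 7.2.3]{madrasslade}, due to \citet{kesten}.} Let $G$ be a finite sequence of steps that can occur arbitrarily many times in a self-avoiding walk on $\mathbb{Z}^2$. There are $\alpha>0$, $\nu_0<\mu$ and $C$ such that, for all $u$, at most $C\nu_0^u$ members of $\mathcal{S}_u$ have fewer than $\alpha u$ occurrences of $G$.

\textup{(b) \citep{madras}; see also \citet[Theorem 1]{bgj}.} Let $Z_{L,\ell}$ be the number of $\ell$-step crossings of a square of side $L$. If $x > 1/\mu$, then $\lim_{L \to \infty} (\sum_\ell Z_{L,\ell}\, x^\ell)^{1/L^2} > 1$.

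\textup{(c) \citep{bgj}.} $\lim_{k \to \infty} Z^{1/k^2} > 1.6$.
\end{theorem}

Writing steps as compass directions, define three crossings of $\{0, \ldots, 5\}^2$ by
\begin{equation*}
G_i = \mathsf{N}^5\, \mathsf{E}^3\, \big(\mathsf{S}^4\, \mathsf{W}\, \mathsf{N}^i\, \mathsf{W}\, \mathsf{S}^{i+1}\big)\, \mathsf{E}^4\, \mathsf{N}^5, \qquad i=1,2,3.
\end{equation*}
Each of them first builds walls around the room $\{1,2\} \times \{2,3,4\}$, enters it at $(2,2)$ on step $14$, turns back at depth $i$, and leaves through $(1,1)$. Exchanging two patterns of different lengths, a device of \citet{kesten}, shows that crossings grow at a rate strictly below $\mu$.

\begin{proposition} \label{prop:typical}
There are absolute constants $\nu \in (2,\mu)$ and $c, C>0$ such that, for every $k$, every viable $\omega$ and every $u \geq 1$,
\begin{equation*}
\sum_{\eta \in \mathcal{S}_u : \ p(\eta \mid \omega) < \nu^{-u}} p(\eta \mid \omega) \leq C e^{-cu}.
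\end{equation*}
\end{proposition}

\begin{proof}
Call an occurrence of $G_1$ a short switch and an occurrence of $G_3$ a long switch. In $G_1$, every vertex bordering the pocket $\{1,2\} \times \{3,4\}$ already has two edges of the pattern, so no other part of a self-avoiding walk can visit the pocket. Hence the type of any switch can be changed without destroying self-avoidance, and this maps crossings to crossings. The change affects only the bracketed word, which is a maximal run of steps other than $\mathsf{E}$ and which begins and ends with $\mathsf{S}$. It therefore creates and destroys no other switch.

Since $G_1$ crosses a square diagonally, it can be repeated indefinitely. Take $\alpha$ and $\nu_0$ from Theorem \ref{thm:known}(a) with $G=G_1$, and put $j = \lceil \alpha u \rceil$. Let $\mathcal{T}_u \subset \mathcal{S}_u$ consist of the walks with fewer than $j$ switches, and of those in which at least $j/3$ of the first $j$ switches are long.

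A walk of the second kind is determined by the set of long switches among the first $j$, together with the walk obtained by shortening them. Each shortening removes four steps. For any fixed $\bar\mu > \mu$, the number of such walks is thus at most
\begin{equation*}
C\, 2^j \bar\mu^{\,u - 4j/3} \leq C\big(\bar\mu\, 2^{-\alpha/3}\big)^u.
\end{equation*}
Taking $\bar\mu$ close to $\mu$ gives $|\mathcal{T}_u| \leq C\nu_1^u$ for some $\nu_1<\mu$.

Now draw a uniform continuation of $\omega$ to a crossing. Conditionally on everything except the types of its switches, the types are independent and uniform. If its first $u$ steps exist and lie outside $\mathcal{T}_u$, then fewer than $j/3$ of its first $j$ switches are long. By Hoeffding's inequality this has probability at most $e^{-j/18}$. For $\max(2,\nu_1) < \nu < \mu$, the sum in the statement is therefore at most $e^{-\alpha u/18} + C(\nu_1/\nu)^u$.
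\end{proof}

Fix absolute constants $\rho$ and $\mu_1$ with
\begin{equation*}
2 < \nu < \rho < \mu_1 < \mu.
\end{equation*}
The sum in Theorem \ref{thm:known}(b) has at most $(L+1)^2$ terms. Taking $x = 1/\mu_1$, one can thus fix $L$ and $\ell$ with $Z_{L,\ell} \geq \mu_1^{\ell+1}$. Put $C_0 = \mu_1^{\ell+29}$.

A walk $\omega$ is called \emph{$m$-free} if there is a probability distribution $\sigma_\omega$ on crossings that extend $\omega$ by more than $2m$ steps, such that
\begin{equation} \label{eq:free}
\sigma_\omega(\omega\eta) \leq C_0\, \mu_1^{-|\eta|} \qquad \text{whenever } |\eta| \leq 2m.
\end{equation}
It is called \emph{$b$-open} if there is a subsquare $Q$ of side $b$ that meets $\omega$ exactly in its last vertex, and some crossing extending $\omega$ has another vertex in $Q$. For example, the empty walk is $k$-open. Open walks are free, by the block construction that \citet[Section 4]{bgj} use to bound $Z$ from below.

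\begin{proposition} \label{prop:free}
There is an absolute constant $C_1 \geq 20$ with the following property. If $\omega$ is $b$-open and $b \geq C_1\sqrt{m}$, with $m \geq 1$, there is a sequence $\eta_0$ of at most $16$ steps such that:
\begin{itemize}
\item[(i)] $\omega\eta$ is $m$-free for every initial segment $\eta$ of $\eta_0$, including the empty one and $\eta_0$ itself;
\item[(ii)] the distribution $p(\cdot \mid \omega\eta_0)$ of the next step has probabilities $1/3$ and $2/3$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x$ be the last vertex of $\omega$, and let $y \neq x$ be the last vertex in $Q$ of a crossing as in the definition. Both lie on the boundary cycle of $Q$. Choose coordinates in which $Q = \{0, \ldots, b\}^2$ and $x=(x_1,0)$ with $x_1 \leq b/2$. If $x_1 \geq 1$, step to $v=(x_1,1)$. If $x_1=0$, reflect in the diagonal if needed so that $y \neq (1,0)$, and step through $(1,0)$ to $v=(1,1)$.

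Let $S$ be a square of side at most $b/4$ with south-west corner $v$. It lies in the interior of $Q$. Any crossing of $S$ from $v$ can be completed as follows: go north from the north-east corner of $S$ to the boundary of $Q$, follow the unused part of the boundary cycle to $y$, and continue along the original crossing.

Cross $S$ by following $G_1$ and then crossing a $J \times J$ array of blocks, each with $(L+1)^2$ vertices, whose south-west corner is the end of $G_1$. Here $J$ is the smallest odd integer with $J^2>2m$, so the side of $S$ is at most $b/4$ when $C_1$ is large. Visit the blocks row by row, alternately eastwards and westwards, crossing each between opposite corners and moving to the next with a single step. Because $J$ is odd, each row ends at an upper corner, and the last row ends at the north-east corner of $S$.

Use in each block an independent uniform $\ell$-step crossing, suitably reflected. The array then takes more than $2m$ steps, and any given first $u$ steps in it have probability at most $\mu_1^{\ell+1-u}$. At most $28$ deterministic steps come before it. Thus (i) holds when $\eta_0$ consists of the steps to $v$ and the first $14$ steps of $G_1$.

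After $\eta_0$, the walk is inside the room, whose only unvisited exit is $(1,1)$ in the coordinates of $G_1$. Exactly three routes lead there, namely those of $G_1$, $G_2$ and $G_3$, and they have the same continuations. One begins with $\mathsf{W}$ and two begin with $\mathsf{N}$, which proves (ii).
\end{proof}

The central step is to turn the gap between $\nu$ and $\mu_1$ into a loss of mass. One group of particles forces the threshold up, and a second group is lost as a result. The first part of the proof adapts the second moment method for flows on trees \citep{lyons}, with a stopping time to handle the adaptive threshold.

\begin{proposition} \label{prop:loss}
There is an absolute constant $C_2$ such that the following holds for all integers $m \geq C_2 \log 2N$. Condition on $\F_s$. Let $g \geq 0$ be a function on crossings that depends only on their first $s$ steps, with $X_s(g)=1$. Let $\pi>0$, and let $\Omega^-$ and $\Omega^+$ be possibly overlapping sets of $m$-free $s$-step walks, with $g(\omega) \leq \pi$ on $\Omega^-$ and $g(\omega) \geq \pi$ on $\Omega^+$. Suppose the particles in each set have total mass at least $\beta \geq m^{-3}$. Then, with $\delta = M_s\pi$,
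\begin{equation} \label{eq:loss}
\E\left[\sqrt{X_{s+m}(g)}\, \I_{\Ca_{s+m}}\right] \leq \sqrt{1 - \beta + C\delta^c + Ce^{-cm}} + C\sqrt{\delta^c/\beta}.
\end{equation}
\end{proposition}

\begin{proof}
The left side is at most one by Jensen's inequality, so assume $\delta<1$. Define
\begin{equation*}
\tau = \inf\{u \geq 0 : M_{s+u}\pi \geq \rho^u\}, \qquad u_0 = \frac{\log(1/\delta)}{\log R}.
\end{equation*}
Since $M_{s+u}\pi \leq \delta R^u$, it always holds that $\tau \geq u_0$.

\medskip

(i) \emph{The threshold rises.} Let $f = \sum_{\omega \in \Omega^-} g(\omega)\sigma_\omega$ and $F_u = X_{s+u}(f)$, so that $F_0 \geq \beta$. By (\ref{eq:free}), $f$ is at most $C_0\pi\mu_1^{-u}$ on walks of length $s+u$, for $u \leq m$. Summing the conditional variances in Proposition \ref{prop:martingale} up to time $\tau \wedge m$,
\begin{equation*}
\V[F_{\tau \wedge m}] \leq 2RC_0F_0 \sum_{u \geq 0} \min(\delta R^u, \rho^u)\, \mu_1^{-u} \leq C F_0 \delta^c.
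\end{equation*}
Indeed, the terms with $u \leq u_0/2$ are at most $\delta^{1/2}\mu_1^{-u}$, and the others add up to at most $C(\rho/\mu_1)^{u_0/2}$.

No particle finished by time $s+m$ contributes to $F_m$. Hence, on the event $\{\tau>m\} \cap \Ca_{s+m}$,
\begin{equation*}
F_m \leq C_0 N (\rho/\mu_1)^m \leq m^{-3}/2 \leq F_0/2,
\end{equation*}
provided $C_2$ is large. This choice of $C_2$ does not involve $R$. Chebyshev's inequality now gives
\begin{equation} \label{eq:rise}
\Pr[\tau>m, \ \Ca_{s+m}] \leq C\delta^c/\beta.
\end{equation}

\medskip

(ii) \emph{The typical continuations disappear.} Let $B$ be the set of crossings that extend some $\omega \in \Omega^+$ by more than $m$ steps, and whose next $u$ steps $\eta$ satisfy $p(\eta \mid \omega) \geq \nu^{-u}$ for all integers $u \in [u_0, m]$. By (\ref{eq:free}), an $m$-free walk has at least $4^m/C_0$ continuations to a crossing, and at most $3^m$ of them take $m$ steps or fewer. Together with Proposition \ref{prop:typical}, this gives
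\begin{equation*}
p(B^c \mid \omega) \leq C_0(3/4)^m + \sum_{u \geq u_0} Ce^{-cu} \leq Ce^{-cm} + C\delta^c, \qquad \omega \in \Omega^+.
\end{equation*}
Split $X_t(g)$ into the martingales $X'_t = X_t(g\I_B)$ and $X''_t = X_t(g\I_{B^c})$. Since $g$ is constant on the crossings that extend a given $s$-step walk,
\begin{equation} \label{eq:rest}
X''_s \leq 1 - \beta + C\delta^c + Ce^{-cm}.
\end{equation}

Suppose that $\tau \leq m$ and $X'_{s+m}>0$. Then some particle $\omega\eta$ in the list at time $s+\tau$ is an initial segment of a member of $B$. Its weight is at least $M_{s+\tau}/R$, and $g(\omega\eta) = g(\omega)p(\eta \mid \omega) \geq \pi\nu^{-\tau}$. Therefore
\begin{equation*}
X_{s+\tau}(g) \geq (\rho/\nu)^{\tau}/R \geq \delta^{-c}/R.
\end{equation*}
By the maximal inequality for non-negative martingales, this has probability at most $R\delta^c$. In view of (\ref{eq:rise}), the event $H = \{X'_{s+m}>0\} \cap \Ca_{s+m}$ has probability at most $C\delta^c/\beta$. Finally,
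\begin{equation*}
\sqrt{X_{s+m}(g)}\, \I_{\Ca_{s+m}} \leq \sqrt{X''_{s+m}} + \sqrt{X_{s+m}(g)}\, \I_H.
\end{equation*}
Take expectations, bounding the first term by Jensen's inequality and (\ref{eq:rest}), and the second by the Cauchy--Schwarz inequality.
\end{proof}

At time zero both groups can be taken to be the whole population, which gives the main lower bound.

\begin{theorem} \label{thm:large}
There is an absolute constant $\kappa>0$ with the following property. Consider any window scheme with parameter $R$, any proposal whose positive step probabilities are at least $1/R$, and any budget $N \leq e^{\kappa k^2}$. If the scheme starts with $N_0$ particles, then
\begin{equation*}
\E\sqrt{Y/Z} \leq C N_0^{-c},
\end{equation*}
where $c$ and $C$ depend only on $R$.
\end{theorem}

\begin{proof}
The claim is trivial unless $2 \leq N_0 \leq N$. Let $m = \lceil C_2 \log 2N \rceil$. If $\kappa$ is small enough, then $k \geq C_1\sqrt{m}$, so the empty walk is $m$-free by Proposition \ref{prop:free}. Apply Proposition \ref{prop:loss} with $s=0$, $g=p$, $\pi=\beta=1$, and both sets consisting of the empty walk. Since $\delta = M_0 \leq R/N_0$ and $m \geq C_2\log N_0$, the right side of (\ref{eq:loss}) is at most $CN_0^{-c}$. By Jensen's inequality, the left side is at least $\E[\sqrt{X_T(p)}\, \I_{\Ca_T}] = \E\sqrt{Y/Z}$.
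\end{proof}

Theorem \ref{thm:large} says little about small populations, and it does not rule out averaging many runs. For uniform proposals, both issues are addressed by repeating the argument along the walk. Given $m$, call a walk $\omega$ \emph{critical} if it is $m$-free and
\begin{equation} \label{eq:critical}
\sum_z |p(z \mid \omega) - q(z \mid \omega)| \geq 1/6.
\end{equation}

\begin{proposition} \label{prop:count}
Suppose $q$ is uniform and $k \geq C\sqrt{m}$. With probability at least $1-Ce^{-ck^2/m}$, a crossing drawn from $p$ has at least $ck^2/m$ critical initial segments. The constants are absolute.
\end{proposition}

\begin{proof}
Let $b = \lceil C_1\sqrt{m} \rceil$, let $\omega$ be $b$-open, and take $\eta_0$ from Proposition \ref{prop:free}. The walk $\omega\eta_0$ is critical, because $q$ gives the same probability to its two viable steps. Let $\eta$ be the shortest initial segment of $\eta_0$ such that $\omega\eta$ is critical. Each step of $\eta$ is taken from a walk violating (\ref{eq:critical}), so its conditional probability under $p$ is at least $1/3-1/6$. Hence $p(\eta \mid \omega) \geq 6^{-16}$.

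At most $3^{k^2/3}$ crossings have fewer than $k^2/3$ steps. By Theorem \ref{thm:known}(c), their probability is at most $Ce^{-ck^2}$. Cover all but at most $2b(k+1)$ vertices with disjoint subsquares of side $b$. A crossing with at least $k^2/3$ steps has two or more vertices in at least
\begin{equation*}
\frac{1}{(b+1)^2}\left(\frac{k^2}{3} - 2b(k+1) - \frac{(k+1)^2}{(b+1)^2}\right) \geq \frac{ck^2}{m}
\end{equation*}
of them, and it is $b$-open at its first visit to each of these.

Select open times greedily, at least $17$ steps apart. This keeps at least a fraction $1/17$ of them, and the selected times are stopping times. Given the past, each leads to a critical segment within $16$ steps with probability at least $6^{-16}$. Comparison with a binomial variable and Hoeffding's inequality complete the proof.
\end{proof}

Critical particles cause a loss whatever their size. Light ones are handled by Proposition \ref{prop:loss}, while a heavy one makes the very next step noisy.

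\begin{proposition} \label{prop:window}
Suppose $q$ is uniform. There are $C_3$ and $A_1 \geq 1$, depending only on $R$, such that the following holds for all integers $m \geq C_3\log 2N$. If $g$ depends only on the first $s$ steps, and critical particles carry at least a fraction $m^{-2}$ of $X_s(g)$, then
\begin{equation*}
\E\left[\sqrt{X_{s+m}(g)}\, \I_{\Ca_{s+m}} \;\middle|\; \F_s\right] \leq (1-m^{-A_1})\sqrt{X_s(g)}.
\end{equation*}
\end{proposition}

\begin{proof}
Condition on $\F_s$ and normalize so that $X_s(g)=1$. Taking $C_3$ large makes $m$ as large as needed. Let $\pi$ be a median of $g(\omega)$ over the critical particles, weighted by mass. The critical walks with $g(\omega) \leq \pi$ and with $g(\omega) \geq \pi$ satisfy the hypotheses of Proposition \ref{prop:loss} with $\beta = m^{-2}/2$. Let $c$ be the exponent in (\ref{eq:loss}).

If $\delta \leq m^{-8/c}$, the right side of (\ref{eq:loss}) is at most $\sqrt{1-\beta/2} + Cm^{-3} \leq 1-\beta/8$.

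Otherwise, some critical particle $\omega$ has mass $x \geq \delta/R > m^{-8/c}/R$. Its mass after growth is $\xi = x\, p(z \mid \omega)/q(z \mid \omega)$, which is independent of the other masses. If $X$ is the total mass after growth, Jensen's inequality and (\ref{eq:critical}) give $\E|X-1| \geq \E|\xi-x| \geq x/6$. Also, since $\E[X]=1$,
\begin{equation*}
(\E|X-1|)^2 \leq \E[(\sqrt{X}-1)^2]\, \E[(\sqrt{X}+1)^2] \leq 8\,(1-\E\sqrt{X}).
\end{equation*}
Hence $\E\sqrt{X_{s+m}(g)} \leq \E\sqrt{X} \leq 1 - x^2/288$. In both cases the claim holds for a suitable $A_1$.
\end{proof}

It remains to add up these losses. Different particles are critical at different times, so the proof rewards each walk for the critical times in its own past.

\begin{theorem} \label{thm:small}
For every window scheme with a uniform proposal, every $N_0$ and every budget $N \geq 1$,
\begin{equation*}
\E\sqrt{Y/Z} \leq C\exp\left(-\frac{ck^2}{(\log 2N)^A}\right),
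\end{equation*}
where $c$, $C$ and $A \geq 1$ depend only on $R$.
\end{theorem}

\begin{proof}
Let $m = \lceil C_4 \log 2N \rceil$, with $C_4 \geq C_3$ large depending on $R$. Put $\varepsilon = m^{-A_1}$ and $A = A_1+4$. If $k^2 \leq m^A$, the claim follows from $\E\sqrt{Y/Z} \leq 1$ by adjusting the constants, so assume $k^2>m^A$.

Fix $r \in \{0, \ldots, m-1\}$ and let $s_j = r+jm$. For a crossing $\gamma$, let $K_{r,j}(\gamma)$ count its critical initial segments of lengths $s_0, \ldots, s_{j-1}$, and define
\begin{equation*}
g_j(\gamma) = p(\gamma)(1+\varepsilon)^{K_{r,j}(\gamma)}, \qquad U_j = \sqrt{X_{s_j}(g_j)}\, \I_{\Ca_{s_j}}.
\end{equation*}
If critical particles carry a fraction $\phi$ of $X_{s_j}(g_j)$, then
\begin{equation*}
X_{s_j}(g_{j+1}) = (1+\varepsilon\phi)X_{s_j}(g_j),
\end{equation*}
and they carry at least a fraction $\phi$ of this new total. The function $g_{j+1}$ depends only on the first $s_j$ steps. Apply Proposition \ref{prop:window} to it when $\phi \geq m^{-2}$, and Jensen's inequality otherwise. Since $(1-\varepsilon)\sqrt{1+\varepsilon} \leq 1$, in either case
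\begin{equation*}
\E[U_{j+1} \mid \F_{s_j}] \leq (1+\varepsilon m^{-2})^{1/2}\, U_j.
\end{equation*}
Let $J = \lceil T/m \rceil \leq 5k^2/m$. As $\E[U_0] \leq 1$, iterating yields $\E[U_J] \leq \exp(3\varepsilon k^2/m^3)$.

Let $c_1$ be the constant $c$ of Proposition \ref{prop:count}, and let $B_r$ be the set of crossings with $K_{r,J} \geq c_1k^2/m^2$. Then $p\,\I_{B_r} \leq (1+\varepsilon)^{-c_1k^2/m^2} g_J$. For large $m$, it follows that
\begin{equation*}
\E\left[\sqrt{X_T(p\,\I_{B_r})}\, \I_{\Ca_T}\right] \leq \exp\left(\frac{3\varepsilon k^2}{m^3} - \frac{c_1\varepsilon k^2}{4m^2}\right) \leq \exp\left(-\frac{k^2}{m^{A-1}}\right).
\end{equation*}
A crossing that lies in none of $B_0, \ldots, B_{m-1}$ has fewer than $c_1k^2/m$ critical initial segments. By Proposition \ref{prop:count}, such crossings contribute at most $Ce^{-c_1k^2/m}$ to $\E[X_T(p)]$. The square root is subadditive, so
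\begin{equation*}
\E\sqrt{Y/Z} \leq m\exp(-k^2/m^{A-1}) + C\exp(-c_1k^2/(2m)).
\end{equation*}
Since $k^2/m^{A-1} > m \geq 2\log m$, the factor $m$ is absorbed by halving the first exponent, and the theorem follows.
\end{proof}

\section{Algorithms and Practical Considerations} \label{sec:algorithms}

The particle filter is a window scheme with $N_0=N$, in which $M_t$ is the common weight after resampling. Growth multiplies each weight by at most $R$, so $M_{t+1} \leq RM_t$. The numbers of copies are multinomial, which gives (\ref{eq:resampling}). The budget is never exceeded, so $Y=\hat Z$.

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Theorems \ref{thm:large} and \ref{thm:small} with $R=3$ give (\ref{eq:intro}). Use its first bound when $\log 2N \geq k^{1/A}$ and its second otherwise. This shows that $\E\sqrt{\hat Z/Z} \leq C\exp(-k^a)$ for $a = 1/(2A)$. Whatever the choice of $M$, one has $\overline{Y^M} \leq \frac{1}{n}\sum_i Y_i$. Subadditivity and Markov's inequality then give, for every $\epsilon>0$,
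\begin{equation} \label{eq:average}
\Pr\big[\overline{Y^M} \geq \epsilon Z\big] \leq \sqrt{n/\epsilon} \cdot \E\sqrt{Y_1/Z},
\end{equation}
which tends to zero when $n \leq \exp(k^a)$.

For the converse, apply Proposition \ref{prop:martingale} with $f=p$ and $M_t \leq 3^t/N$. It gives $\V[\hat Z/Z] \leq 3^{T+1}/N$, which tends to zero when $N \geq e^{2k^2}$.
\end{proof}

Smaller populations need many more repetitions. If $N$ is polynomial in $k$, Theorem \ref{thm:small} and (\ref{eq:average}) show that even $\exp(ck^2/(\log k)^A)$ runs are too few. For $N=1$, which is the setting of \citet{orenstein}, $e^{ck^2}$ walks are too few under any rule for choosing the winsorization level. H\"older's inequality also gives $\E[(\hat Z/Z)^2] \geq (\E\sqrt{\hat Z/Z})^{-2}$, which is the variance bound mentioned in the introduction.

Residual and stratified resampling satisfy (\ref{eq:resampling}) as well. With a uniform proposal, resampling once every $j$ steps is covered by taking $R=3^j$.

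Another window scheme is pruning and enrichment in the manner of \citet{grassberger}. A particle heavier than $M_{t+1}$ is split into equal copies with weights in $[M_{t+1}/2, M_{t+1}]$. A particle of weight $w<M_{t+1}/R$ independently survives with probability $Rw/M_{t+1}$, and then has weight $M_{t+1}/R$. Theorem \ref{thm:large} applies to every choice of thresholds with $M_{t+1} \leq RM_t$, even one made with knowledge of $Z$. Thus, as $N_0 \to \infty$ with $R$ fixed, with probability tending to one the run either holds more than $e^{\kappa k^2}$ particles at some time or returns a vanishing fraction of $Z$.

Because $\kappa$ does not depend on $R$, resampling can even spoil an estimator that works.

\begin{example}
At each step, follow the exact conditional distribution $p(\cdot \mid \omega)$ with probability $1-\epsilon$, and otherwise take a uniform viable step. The weight of a complete walk is at most $Z(1-\epsilon)^{-T}$, so the relative variance is at most $(1-\epsilon)^{-T}$. For a small fixed $\epsilon$ and $N=\lfloor e^{\kappa k^2} \rfloor$, the average of $N$ independent weights therefore has exponentially small relative error. By Theorem \ref{thm:large} with $R=3/\epsilon$, the particle filter with the same proposal and the same $N$ returns an exponentially small fraction of $Z$, with probability tending to one.
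\end{example}

Some common variants are not covered. Systematic resampling can violate the covariance condition. Resampling triggered by the effective sample size need not keep the weights within a bounded ratio, and neither do depth-first implementations that revise their thresholds during a run. No numerical values are claimed for the constants, and the bounds do not conflict with the gains observed at $k=10$.

\section{Conclusion}

Capping the weights at every step, with no bias and with adaptive thresholds, is a natural strengthening of winsorization. For walks crossing a square, the particle filter with uniform steps does exactly this and still needs $\exp(\Theta(k^2))$ particles. The obstacle is that walks of the same length are held to the same weight, even though they may have very different numbers of completions.

Two questions remain open. First, for $n$ independent runs with $N$ particles each, the bounds above force $\log(nN) \geq ck^2$ when $N$ is bounded or $n \leq N^c$, but only $\log(nN) \geq k^a$ in general. It is natural to expect order $k^2$ throughout. Second, the theorems do not apply to thresholds that vary by large factors with the geometry of the walk, for instance with the area it can still reach. It would be interesting to know whether an efficiently computable rule of this kind can count crossings with polynomially many particles.

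\end{document}
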